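# Dimension-Free Gaussian Approximation and Complex Multiplier Bootstrap for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a one-pass bootstrap for nonlinear stochastic gradient descent (SGD) whose error is $n^{-1/2}$, up to logarithmic factors, in every dimension $d\le n/\mathrm{polylog}\,n$. It gives simultaneous confidence intervals for all $d$ coordinates of the minimizer with the accuracy known for sample means. The multipliers are complex: the real part of an averaged trajectory is the estimator, and the imaginary parts of further trajectories are the bootstrap replicates. The result covers analytic losses and, after smoothing, quantile regression and misspecified logistic regression with sub-Gaussian design, without sparsity. Both the rate and the range of dimensions are optimal up to logarithmic factors.

## 1 INTRODUCTION

Let $\theta^\star$ minimize a function $f$ on $\mathbb R^d$ with $\nabla f(\theta)=\mathbb E F(\theta,\xi)$. Given i.i.d. observations $\xi_1,\dots,\xi_n$, SGD computes $\theta_k=\theta_{k-1}-\alpha_kF(\theta_{k-1},\xi_k)$. In fixed dimension, the averaged iterate satisfies
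$$\sqrt n(\bar\theta_n-\theta^\star)\xrightarrow{d}\mathcal N(0,\Sigma_\infty),\qquad \Sigma_\infty=G^{-1}\Sigma_\xi G^{-1},\tag{1}$$
where $G=\nabla^2f(\theta^\star)$ and $\Sigma_\xi=\operatorname{Cov}F(\theta^\star,\xi)$ (Polyak and Juditsky, 1992).

Fang et al. (2018) obtain confidence sets by multiplying each gradient by a random real weight. Sheshukova et al. (2026) proved the first finite-sample guarantee for this bootstrap in nonlinear SGD. For $\alpha_k\asymp k^{-\gamma}$, their bound over convex sets is $d^2n^{-1/2}+d^{3/2}n^{1/2-\gamma}$, up to logarithms. For a sample mean with non-degenerate covariance, the bootstrap error over rectangles is $n^{-1/2}$ times a power of $\log(dn)$ (Chernozhukov et al., 2023). We therefore ask:

1. Can confidence intervals computed by SGD be as accurate as those for a sample mean, with no polynomial factor in $d$?
2. Can this be done for discontinuous gradients, such as those of quantile regression, which Sheshukova et al. (2026) leave open?

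There are two obstacles. With steps of size $\alpha\gg1/n$, the average can have a bias of order $\alpha d$. Its normalized variance can also differ from that of its linearization by order $\alpha d$. Both exceed $n^{-1/2}$ once $d\ge\sqrt n$, so comparison with the linearized statistic is not enough.

We use a bounded complex multiplier with $\mathbb Ew=1$ and $\mathbb Ew^j=0$ for all $j\ge2$. For every polynomial $h$,
$$\mathbb E\,h\big(\theta-\alpha wF(\theta,\xi)\big)=h(\theta)-\alpha\nabla h(\theta)^\top\nabla f(\theta).\tag{2}$$
The noise is absent from the right-hand side. One thus expects the complex error $T$ of the average to satisfy $\mathbb ET\approx0$ and $\mathbb ETT^\top\approx0$. The second relation says that the observable vector $\operatorname{Im}T$ has the same covariance as the estimation error $\operatorname{Re}T$, including all nonlinear contributions. Indicators of confidence sets are not holomorphic, and most of the work lies in passing from (2) to distributions. Our contributions are the following.

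- We prove a bootstrap approximation of order $n^{-1/2}$, up to logarithms, for $d\le n/\mathrm{polylog}\,n$. It holds for the maximal error over all coordinates, and over all convex sets for low-dimensional targets. The same coverage accuracy holds with a fixed number of replicates.
- We obtain the same result for convex Lipschitz losses of a linear predictor whose conditional expected score is smooth. The covariance in (1) is preserved asymptotically.
- We show that neither the rate nor the dimension range can be improved beyond logarithmic factors.

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, and $v^\top z$ for the bilinear product, also on $\mathbb C^d$. For vectors and tensors, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. Moment norms are denoted by $\|\cdot\|_{L^r}$. A rectangle is a product of intervals. Throughout, $n\ge3$ and $\ell=\lceil\log n\rceil$.

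**Literature review.** Berry–Esseen bounds for averaged SGD were obtained by Shao and Zhang (2022) and Sheshukova et al. (2026). Belomestny et al. (2026) showed that the term $n^{1/2-\gamma}$ in these Gaussian approximations is unavoidable. Butyrin et al. (2026) reached $n^{-1/2}$ for both Gaussian and bootstrap approximation, for linear recursions in fixed dimension.

In growing dimension, plug-in Z-estimators generally need $n\gg d^2$. Lin et al. (2024) lowered this to $n\gg d^{3/2}$ using the jackknife. Chang and Kuchibhotla (2026) debias smooth functionals and obtain asymptotic normality in linear regression when $d\log^2n=o(n)$. Sur and Candès (2019) treat proportional dimension for well-specified logistic regression with Gaussian design. These methods are offline. We know of no published dimension-free $n^{-1/2}$ bootstrap bound for general nonlinear losses in nearly linear dimension.

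Several ingredients have precedents. Imaginary noise is used to cancel measurement-error bias by Stefanski (1989), and complex time steps raise the order of splitting schemes (Castella et al., 2009). Our telescoping argument smooths with the remaining variance, as in Bolthausen (1982). Studying a conditional law through conditionally independent copies is standard for random walks in random environments (Bolthausen and Sznitman, 2002). Smoothing the score to improve the bootstrap in median regression is due to Horowitz (1998).

## 2 MAIN RESULTS

The target is $\varphi(\theta^\star)\in\mathbb R^q$, where the main example is $\varphi(\theta)=\theta$. Fix an integer $n_0\le n/4$ and a starting point $\theta_0\in\mathbb R^d$. Set $w_k=1$ for $k\le n_0$. For $k>n_0$, let $w_k$ be i.i.d. copies of $w$, independent of the data. Define
$$\theta_k=\theta_{k-1}-\alpha_kw_kF(\theta_{k-1},\xi_k),\qquad 
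\bar\varphi_n=\frac1N\Big(\sum_{k=2n_0}^{n-1}\varphi(\theta_k)+\frac{\varphi(\theta_n)}{\alpha_n}\Big),\tag{3}$$
where $N=n-2n_0+1/\alpha_n$. Our estimator is $\operatorname{Re}\bar\varphi_n$. It is randomized, and $\mathbb P$ includes its multipliers.

A bootstrap copy $\bar\varphi_n^{\mathsf b}$ uses the same data and independent multipliers. We write $\mathbb P^{\mathsf b}$ for probability given the data, and
$$T=\sqrt N\big(\bar\varphi_n-\varphi(\theta^\star)\big),\qquad T^{\mathsf b}=\sqrt N\big(\bar\varphi^{\mathsf b}_n-\varphi(\theta^\star)\big).$$
Note that $\operatorname{Im}T^{\mathsf b}=\sqrt N\operatorname{Im}\bar\varphi_n^{\mathsf b}$ is observable.

**Assumptions.** Let $p=4\ell^8$. A single number $K\ge p$ bounds all problem constants. Put $\Omega=\{\theta\in\mathbb C^d:\|\theta-\theta^\star\|<1/K\}$.

**A1.** We have $\nabla f(\theta^\star)=0$ and $R_0:=\|\theta_0-\theta^\star\|+1/K\le K$. On the closed real ball $\mathcal B$ of radius $R_0$ around $\theta^\star$, $f$ is $C^2$ and $\nabla^2f\succeq K^{-1}I$.

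**A2.** The map $F$ is jointly measurable. Each $F(\cdot,\xi):\mathbb C^d\to\mathbb C^d$ is real on $\mathbb R^d$ and holomorphic on $\Omega$. For all $\theta\in\mathcal B\cup\Omega$ and unit $v\in\mathbb C^d$, $\|v^\top F(\theta,\xi)\|_{L^p}\le K$. Also, $\Sigma_\xi\succeq K^{-1}I$.

**A3.** The map $\varphi:\mathbb C^d\to\mathbb C^q$ is measurable, real on $\mathbb R^d$ and holomorphic on $\Omega$, where $\|\varphi-\varphi(\theta^\star)\|\le K$. Its Jacobian $U$ at $\theta^\star$ satisfies $UU^\top\succeq K^{-1}I$.

**A4.** The multiplier has the same law as its conjugate, $|w|\le K$, $\mathbb Ew=1$, and $\mathbb Ew^j=0$ for $j\ge2$.

**A5.** The steps are non-increasing, $\alpha_{n_0}\le K\alpha_n$, and
$$\alpha_1d\le K^{-C_0},\qquad n_0\alpha_n\ge K^{C_0}.$$

Here $C_0$ is a sufficiently large absolute constant. The letter $c$ denotes absolute constants that do not depend on $C_0$.

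**Discussion of assumptions.** For a well-conditioned problem whose gradients have sub-exponential marginals on $\mathcal B\cup\Omega$, $K$ is a power of $\log n$. A5 can then be met whenever $d\le n/\mathrm{polylog}\,n$. For fixed $d$ and large $n$, it allows $\alpha_k=c_0(k+k_0)^{-\gamma}$ for every $\gamma\in(0,1)$, with polylogarithmic $k_0$.

Analyticity is stronger than the smoothness assumed by Sheshukova et al. (2026). Section 2.5 removes it for regression losses.

The simplest multiplier is $w=2e^{i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/2\pi$. The asymptotic variance is inflated by $\nu=\mathbb E(\operatorname{Re}w)^2\ge1$, which equals $2$ in this example. For every $W\ge6$, Appendix A.2 gives a multiplier with $|w|\le W$ and $\nu\le1+18/W$.

### 2.1 Non-asymptotic multiplier bootstrap validity

Let $\mathcal A$ be the class of centred cubes $[-t,t]^q$. If $q\le\ell$, let $\mathcal A$ instead be the class of all convex Borel sets.

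**Theorem 1.** *Assume A1–A5. With probability at least $1-1/n$,*
$$\sup_{B\in\mathcal A}\big|\mathbb P^{\mathsf b}(\operatorname{Im}T^{\mathsf b}\in B)-\mathbb P(\operatorname{Re}T\in B)\big|\le\frac{K^c}{\sqrt n}.$$

**Corollary 1.** *Assume A1–A5. Run $M$ bootstrap copies, and let $R_{(j)}$ be the $j$-th smallest value of $\|\operatorname{Im}\bar\varphi_n^{\mathsf b}\|_\infty$. For all $1\le j\le M$,*
$$\Big|\mathbb P\big(\|\operatorname{Re}\bar\varphi_n-\varphi(\theta^\star)\|_\infty\le R_{(j)}\big)-\frac j{M+1}\Big|\le\frac{K^c}{\sqrt n}.$$

**Remark 1.** Twenty trajectories, one pass and $O(d)$ memory thus give a simultaneous 95% band for all coordinates of $\theta^\star$.

**Remark 2.** The exponents $c$ and $C_0$ produced by the proof are large. The theorem identifies the polynomial dependence on $n$ and $d$, and is not a numerical guarantee at moderate sample sizes.

Theorem 1 follows from the next two theorems, which compare both laws with the same Gaussian.

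### 2.2 Gaussian approximation in the real world

**Theorem 2.** *Assume A1–A5. There is a deterministic matrix $\Sigma_n$ with $K^{-10}I\preceq\Sigma_n\preceq K^cI$ such that, for $Y\sim\mathcal N(0,\Sigma_n)$,*
$$|\mathbb P(\operatorname{Re}T\in B)-\mathbb P(Y\in B)|\le K^c/\sqrt n$$
*for every rectangle $B$ and every $B\in\mathcal A$.*

*Proof sketch.* We solve the backward equation for the conditional log-Laplace transform of the average in a space of polynomials of degree $\ell^4$. This equation is contractive as soon as $\alpha_kd$ is small. Its solution is holomorphic on a ball of dimension-free radius, so Cauchy's estimates control all cumulants at once. We then turn it into an expansion for smoothed indicators. The matrix $\Sigma_n$ comes from this nonlinear recursion and differs in general from the linearized covariance. See Appendix B.

### 2.3 Gaussian approximation in the bootstrap world

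**Theorem 3.** *Assume A1–A5, and let $Y$ be as in Theorem 2. With probability at least $1-1/n$,*
$$\sup_{B\in\mathcal A}|\mathbb P^{\mathsf b}(\operatorname{Im}T^{\mathsf b}\in B)-\mathbb P(Y\in B)|\le K^c/\sqrt n.$$

*Proof sketch.* The $M$-th moment of a bootstrap probability is an unconditional probability for $M$ trajectories. Their joint cumulant function is even in each imaginary part. In the centred $M$-th moment, every term of degree below $2M$ therefore cancels. See Appendix C.

### 2.4 Rate of convergence to the Polyak–Juditsky limit

**Theorem 4.** *Assume A1–A5, and put $\varepsilon_n=\alpha_nd+(n\alpha_n)^{-1}$. Then*
$$\|\Sigma_n-\nu U\Sigma_\infty U^\top\|\le K^c\varepsilon_n.$$
*Moreover, Theorem 2 holds for $Y\sim\mathcal N(0,\nu U\Sigma_\infty U^\top)$ with error $K^c\varepsilon_n$.*

**Discussion.** The constant step $(nd)^{-1/2}$ gives the rate $K^c\sqrt{d/n}$. For the ordinary average with $\gamma\in(1/2,1)$, the best worst-case rate is $n^{-1/4}$ already for $d=1$ (Belomestny et al., 2026).

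### 2.5 Non-smooth losses

Let $\xi=(x,y)$, and let $f$ be the expectation of a convex loss of $x^\top\theta$ with subgradient $x\chi(x^\top\theta,y)$. Put $m(a,x)=\mathbb E[\chi(a,y)\mid x]$.

**A6.** For some $L\ge1$:

1. $\chi$ is non-decreasing in $a$, $|\chi|\le L$, and $|\partial_a^jm|\le(Lj)^{Lj}$ for all $j\ge1$.
2. $\mathbb E\exp\{(v^\top x)^2/L^2\}\le2$ for all unit $v\in\mathbb R^d$.
3. $\|\theta_0-\theta^\star\|\le L$, $\Sigma_\xi\succeq L^{-1}I$, and $\nabla^2f\succeq L^{-1}I$ within distance $\|\theta_0-\theta^\star\|+1$ of $\theta^\star$.

Condition 1 holds for logistic regression whatever the law of the binary response. For quantile regression it concerns only the conditional density of $y$. It holds, for example, for Gaussian or Student errors with arbitrary location and with scale bounded below.

Fix a kernel $\mathsf k$ whose Fourier transform is real, even, smooth, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Put $\mathsf k_\lambda(a)=\lambda\mathsf k(\lambda a)$. The function $\chi_\lambda(\cdot,y)=\mathsf k_\lambda*\chi(\cdot,y)$ is entire.

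**Theorem 5.** *Assume A6, and let $\varphi(\theta)=U\theta$, where $U$ has orthonormal rows. Run (3) with*
$$F=x\chi_\lambda(x^\top\theta,y),\quad\lambda=\ell^{L+1},\quad\alpha_k=(nd)^{-1/2},\quad n_0=\lfloor n/\ell\rfloor,$$
*and the multiplier of Appendix A.2 with $W=\ell$. There is $C=C(L,\mathsf k)$ such that, for $d\le n/\ell^C$, the approximation bounds in Theorems 1–3 and Corollary 1 hold with error $\ell^C/\sqrt n$. Moreover, $\|\Sigma_n-U\Sigma_\infty U^\top\|\le C/\ell$. Here $\theta^\star$ and $\Sigma_\infty$ belong to the original, unsmoothed loss.*

For comparison, Efron's bootstrap has error of order $n^{-1/4}$ already for a single sample quantile (Singh, 1981).

**Lower bounds.** Standard testing arguments show that the range of $d$ and the rate are nearly optimal.

**Theorem 6.** *Let $n$ be large, $K=p$ and $\varphi(\theta)=\theta_1$.*

*(a) Let $2\le d\le n^{3/2}$. For every estimator $\hat\varphi$, there is a problem satisfying A1–A3 with*
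$$\mathbb P\big(|\hat\varphi-\theta_1^\star|\ge\sqrt{d-1}/(4n)\big)\ge2/5.$$
*Thus uniform $\sqrt n$-consistency fails when $d/n\to\infty$.*

*(b) Let $d=1$ and assume A4–A5. For every data-based estimate of the law of $|\operatorname{Re}T|$, there is a problem satisfying A1–A3 on which its Kolmogorov error is at least $1/(16\sqrt n)$ with probability at least $3/10$.*

## 3 CONCLUSION

With complex multipliers, one pass of SGD gives confidence bands as accurate as those for a sample mean, up to logarithms, in nearly every dimension where $\sqrt n$-inference is possible. The sharp logarithmic factors remain open. We also do not know whether Theorem 3 holds uniformly over all rectangles, although the proof covers each fixed rectangle.

## A Proof of Theorem 1

The following conventions apply in all appendices. A3 and A5 imply $q\le d$, $n\ge K^{2C_0}d$ and $n/2\le N\le n$. In particular, $n$, $\ell$ and $K$ exceed any prescribed absolute constant. Set
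$$J=\ell^4,\qquad\rho=K^{-6},\qquad s_0=K^{-30},\qquad b=K^{-90},\qquad\tau=K^{240},$$
so that $4J^2=p\le K$. We write $a\lesssim a'$ for $a\le K^ca'$.

The expectation of a random holomorphic function with locally bounded first moment is holomorphic. Thus $\nabla f=\mathbb EF$ extends to $\Omega$, and Cauchy's estimates give
$$\|G\|,\|U\|\le K^2,\qquad\|\nabla f(\theta^\star+z)-Gz\|\le2K^3\|z\|^2\quad(\|z\|\le\rho).\tag{4}$$
Lemmas 4–7, in Appendices G and H, are independent of the other proofs.

### A.1 Proof of Theorem 1 and Corollary 1

Theorem 1 follows from Theorems 2 and 3 by the triangle inequality.

For the corollary, let $H$ be the continuous distribution function of $\|Y\|_\infty$, and let $\varepsilon=K^c/\sqrt n$. Generate the $M$ radii by the conditional quantile transform from uniform variables $\upsilon_1,\dots,\upsilon_M$, independent of the data and of $T$. On the event of Theorem 3, $|H(\sqrt NR_{(j)})-\upsilon_{(j)}|\le\varepsilon$. By Theorem 2, $H(\|\operatorname{Re}T\|_\infty)$ is within $\varepsilon$ of the uniform law in Kolmogorov distance. The coverage therefore differs from $\mathbb E\upsilon_{(j)}=j/(M+1)$ by at most $2\varepsilon+1/n$. ∎

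### A.2 Example of a distribution satisfying A4

Let $W\ge6$ and $\epsilon=32/W^3$. Put mass $(1-\epsilon)/2$ at each of the points $(1\pm i)/(1-\epsilon)$. The moments $m_j$ of this measure are real, with $m_1=1$, $m_2=0$ and $|m_j|\le2^j$. On the circle $We^{i\vartheta}$, add the density
$$\frac1{2\pi}\Big(\epsilon-2\sum_{j\ge3}m_jW^{-j}\cos j\vartheta\Big).$$
It is nonnegative because $2\sum_{j\ge3}(2/W)^j\le24/W^3$. Its mass is $\epsilon$, its first two moments vanish, and its $j$-th moment is $-m_j$ for $j\ge3$. The resulting law satisfies A4 for $K\ge W$, and
$$\nu=(1-\epsilon)^{-1}+\epsilon W^2/2\le1+18/W.$$

## B Proof of Theorem 2

### B.1 A backward recursion

Take $M\le2\ell$ trajectories $\theta^1,\dots,\theta^M$ with common data and independent multipliers. For $z=(z^a,\tilde z^a)_{a\le M}\in(\mathbb C^d)^{2M}$, let $|z|$ be the largest Euclidean norm of a block. Let $\Delta_k(z)$ have blocks
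$$-\alpha_kw_k^aF(\theta^\star+z^a,\xi_k),\qquad-\alpha_k\overline{w_k^a}\,F(\theta^\star+\tilde z^a,\xi_k).$$
Put $z_k=(\theta_k^a-\theta^\star,\overline{\theta_k^a}-\theta^\star)_{a\le M}$. By Schwarz reflection, $z_k=z_{k-1}+\Delta_k(z_{k-1})$ whenever $k>n_0$ and $|z_{k-1}|<\rho$.

With $\phi=\varphi(\theta^\star+\cdot)-\varphi(\theta^\star)$, define
$$\Phi(z)=\Big(\frac{\phi(z^a)+\phi(\tilde z^a)}2,\ \frac{\phi(z^a)-\phi(\tilde z^a)}{2i}\Big)_{a\le M},$$
and let $s=(t^a,\tilde t^a)_{a\le M}\in\mathbb C^{2qM}$ be the dual variable.

For holomorphic $g$, write $\|g\|=\sup_{|z|<\rho}|g(z)|$, and let $\Pi g$ be the sum of its Taylor terms of degrees $1,\dots,J$. Cauchy's estimates on lines through the origin give
$$\|\Pi g\|\le J\|g\|,\qquad|g(z)-g(0)-\Pi g(z)|\le2^{-J}\|g\|\quad(|z|\le\rho/2).\tag{5}$$

A polynomial $h$ of degree at most $J$ is bounded by $(1+1/J)^J\|h\|$ on $|z|<(1+1/J)\rho$. This follows from the maximum principle applied to the reversed polynomial on each such line. Hence, for $|z|<\rho$,
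$$h(z+\Delta)-h(z)=\sum_{j=1}^Jh_{z,j}(\Delta),\qquad|h_{z,j}(\Delta)|\le e\|h\|(J|\Delta|/\rho)^j,\tag{6}$$
where $h_{z,j}$ is homogeneous of degree $j$.

Let $e_J(x)=\sum_{j\le J}x^j/j!$. Starting from $h_n=\Pi(s^\top\Phi)/\alpha_n$, define for $k=n,\dots,n_0+1$
$$\begin{aligned}X_k(z)&=h_k(z+\Delta_k(z))-h_k(z),\qquad g_k(z)=\log\mathbb Ee_J(X_k(z)),\\ h_{k-1}&=h_k+\Pi g_k+\mathbf 1_{k>2n_0}\Pi(s^\top\Phi).\end{aligned}\tag{7}$$
Finally, put $\kappa_k(s)=\sum_{j>k}g_j(0)$.

**Lemma 1.** *For $\|s\|<s_0$ and $|z|<\rho$, recursion (7) is well defined and holomorphic in $(z,s)$. Moreover,*
$$\|h_k\|\le K^3\|s\|/\alpha_n,\qquad\|X_k(z)\|_{L^{4J}}\le K^{14}\|s\|,\qquad\|g_k\|\le2K^{14}\|s\|,$$
*and $\|h_{k-1}-h_k\|\le1$, $\|h_{n_0}\|\le2^{-J}$.*

*Proof.* Suppose the first bound holds for $h=h_k$. Split $X_k=X^{\rm lin}+X^{\rm rem}$ into the term $j=1$ of (6) and the rest.

The form $h_{z,1}$ has dual norm at most $eJ\|h\|/\rho$. By A2 and A4, $\|X^{\rm lin}\|_{L^p}\le K^9\alpha_k\|h\|$, with no factor of $d$. Also $\||\Delta_k(z)|\|_{L^p}\le K^3\alpha_k\sqrt d$. With $\delta=K^{10}\alpha_k\sqrt d\le1/2$, and using $p=4J^2$, we get
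$$\|X^{\rm rem}\|_{L^{4J}}\le6\delta^2\|h\|.\tag{8}$$
By A5,
$$\|X_k\|_{L^{4J}}\le x:=K^{10}\alpha_k\|h\|\le K^{14}\|s\|\le K^{-16}.$$
So the principal logarithm in (7) is defined, $|g_k-\mathbb EX_k|\le3x^2$, and $|g_k|\le2x$.

Let $\hat h(z)=h((I-\alpha_kG)z)$, with the matrix acting on each block. Since $h(0)=0$, the Schwarz lemma gives $\|\hat h\|\le(1-\alpha_k/K)\|h\|$. By (4), $|\mathbb E\Delta_k(z)+\alpha_kGz|\le2K^3\rho^2\alpha_k$. Applying (6) also to the increment $-\alpha_kGz$, we obtain
$$\|g_k-(\hat h-h)\|\le2eJK^3\rho\,\alpha_k\|h\|+12\delta^2\|h\|+3x^2\le\frac{\alpha_k\|h\|}{2KJ}.$$
Since $\Pi$ fixes $\hat h-h$, (5) gives
$$\|h_{k-1}\|\le\Big(1-\frac{\alpha_k}{2K}\Big)\|h_k\|+\mathbf 1_{k>2n_0}\frac{K^2\|s\|}2,$$
where we used $\|\Pi(s^\top\Phi)\|\le J\sqrt{2M}K\|s\|\le K^2\|s\|/2$. This last estimate also starts the induction, and the display closes it.

The bound on $h_{k-1}-h_k$ follows from (5) and (7). Finally, $\|h_{n_0}\|\le ne^{-n_0\alpha_n/(2K)}\le2^{-J}$. ∎

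### B.2 The quadratic term

We need two restrictions of (7). In the *real case*, $M=1$ and $\tilde t=0$. In the *bootstrap case*, $M=2\ell$ and all $t^a=0$. In either case we drop the unused coordinates, so that $s,\Phi\in\mathbb C^{qM}$.

**Lemma 2.** *There are real symmetric matrices $V_k$, the same in both cases, such that*
$$\kappa_k(s)=\tfrac12s^\top(I_M\otimes V_k)s+\mathcal K_k(s),\qquad|\mathcal K_k(s)|\le2(n-k)(\|s\|/s_0)^3$$
*for $\|s\|\le s_0/2$. In the bootstrap case, $\mathcal K_k$ is even in each block, and the exponent $3$ can be replaced by $4$.*

*Proof.* Consider the unrestricted recursion. Points with $\tilde z^a=\overline{z^a}$ form a real subspace that is preserved by the dynamics. For real $s$, induction shows that $h_k$ and $g_k$ are real on it. So $\kappa_k$ has real Taylor coefficients.

Exchanging $z^a$ with $\tilde z^a$ and $w^a$ with $\overline{w^a}$ changes only the sign of $\tilde t^a$. By A4, $\kappa_k$ is therefore even in each $\tilde t^a$. If $t^a=\tilde t^a=0$, trajectory $a$ drops out of the recursion.

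Now take $M=1$ and $\tilde t=it$. Then $s^\top\Phi=t^\top\phi(z^1)$, so $h_k$ does not depend on $\tilde z^1$. Hence $e_J(X_k(0))$ is a polynomial in $w_k$ alone, with constant term $1$ and linear coefficient $-\alpha_k\nabla h_k(0)^\top F(\theta^\star,\xi_k)$. By A4 its expectation is $1$. Thus
$$\kappa_k(t,it)=0.$$

By evenness, the terms of $\kappa_k(t,\tilde t)$ of degree at most two have the form $a^\top t+\frac12t^\top V_kt+\frac12\tilde t^\top\tilde V_k\tilde t$. The last display forces $a=0$ and $\tilde V_k=V_k$.

In the bootstrap case, evenness also removes all cubic terms and all quadratic terms that mix two blocks. The remainder bounds follow from $|\kappa_k|\le n-k$ and Cauchy's estimates. ∎

Define $A_n=I/\alpha_n$, $A_{k-1}=\mathbf 1_{k>2n_0}I+(I-\alpha_kG)A_k$ and $Q_k=\alpha_kA_k$.

**Lemma 3.** *For $n_0<k\le n$,*
$$\|V_{k-1}-V_k-\nu UQ_k\Sigma_\xi Q_kU^\top\|\lesssim\alpha_nd.$$
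*Moreover, $V_k\succeq K^{-9}(n-k)I$ for $n_0\le k\le n$.*

*Proof.* Work in the real case, and put $\epsilon=\alpha_nd+\|t\|$. By (8) and Lemma 1, $\|g_k-\mathbb EX^{\rm lin}\|\lesssim\epsilon\|t\|$.

Let $a_k$ be the gradient of $h_k$ at $0$ in either block. The corresponding gradient of $\mathbb EX^{\rm lin}$ is $-\alpha_kGa_k$, because $\nabla f(\theta^\star)=0$. Cauchy's estimate gives
$$\big\|a_{k-1}-(I-\alpha_kG)a_k-\tfrac12\mathbf 1_{k>2n_0}U^\top t\big\|\lesssim\epsilon\|t\|.$$
Summing the geometric series yields $\|\alpha_ka_k-\frac12Q_kU^\top t\|\lesssim\epsilon\|t\|$. Consequently,
$$\big\|X_k(0)+(\operatorname{Re}w_k)F(\theta^\star,\xi_k)^\top Q_kU^\top t\big\|_{L^2}\lesssim\epsilon\|t\|.$$
Expanding the logarithm in (7) to second order, we get
$$\big|g_k(0)-\mathbb EX^{\rm rem}(0)-\tfrac\nu2t^\top UQ_k\Sigma_\xi Q_kU^\top t\big|\lesssim\epsilon\|t\|^2.$$
By (8), $\mathbb EX^{\rm rem}(0)$ is holomorphic in $t$ and is $\lesssim\alpha_nd$ on $\|t\|<s_0$. Its quadratic Taylor term is therefore $\lesssim\alpha_nd\|t\|^2$. Comparing quadratic terms proves the first claim.

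Each $A_k$ is a polynomial in $G$. Induction on each eigenvalue gives $A_k\succeq(K^2\alpha_{n_0})^{-1}I$ for $k\ge2n_0$. For these $k$, $Q_k\succeq K^{-3}I$ and $UQ_k\Sigma_\xi Q_kU^\top\succeq K^{-8}I$. Such indices make up at least two thirds of any range $(k,n]$ with $k\ge n_0$. Summing the first claim and using A5 proves the second. ∎

Set $\Sigma_n=V_{n_0}/N$. Lemma 3 and $|\kappa_{n_0}|\le n$ give $K^{-10}I\preceq\Sigma_n\preceq K^cI$.

### B.3 Expansion for smoothed indicators

For a holomorphic function $\Psi(s)$ with homogeneous Taylor terms $\Psi_j$, and a smooth function $u$, write
$$\langle\Psi,u\rangle=\sum_{j\le J}\Psi_j(\nabla)u,\qquad\|\Psi\|_r=\sup_{\|s\|_1<r}|\Psi(s)|.$$

Let $S\in\mathbb R^{qM}$ be $\sqrt N\operatorname{Re}T$ in the real case and $(\sqrt N\operatorname{Im}T^a)_{a\le M}$ in the bootstrap case. Let $\zeta$ be an independent standard Gaussian vector. For $B\subset\mathbb R^{qM}$, put
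$$\Gamma_k=I_M\otimes V_k+\tau I,\qquad u_k(a)=\mathbb P(a+\Gamma_k^{1/2}\zeta\in B).$$

**Proposition 1.** *Let $B$ be a rectangle, or any Borel set if $q\le\ell$. In both cases,*
$$\big|\mathbb P(S+\sqrt\tau\zeta\in B)-\langle e^{\mathcal K_{n_0}},u_{n_0}\rangle(0)\big|\le2^{-J/2}.$$

*Proof.* Put $\mu_k=K^8(n-k+\tau)^{-1/2}$ and $r_k=K\mu_k\le K^{-111}$. Lemmas 3 and 5 give $\|\nabla^ju_k\|_1\le\mu_k^j$ for $j\le K$. The same bound holds for every covariance on the segment between $\Gamma_k$ and $\Gamma_{k-1}$.

*Step 1: an approximate martingale.* Define
$$\psi_k=\nabla_sh_k|_{s=0},\qquad H_k(z)=h_k(z)-s^\top\psi_k(z)+\mathcal K_k(s),$$
$$S_k=\sum_{j=2n_0}^{k-1}\Phi(z_j)+\psi_k(z_k),\qquad Z_k=\langle e^{H_k(z_k)},u_k\rangle(S_k).$$
As long as $|z_j|<\rho$ for $n_0\le j\le k$, the vector $S_k$ is real, by the proof of Lemma 2.

Since $h_n$ is linear in $s$, the function $h_k-s^\top\psi_k$ consists of the terms of $h_k-h_n$ of degree at least two in $s$. We have $\|h_k-h_n\|\le n-k$. The Schwarz lemma in $z$, Cauchy's estimates in $s$ and Lemma 2 give
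$$|H_k(z)|\le2(n-k)\Big[\frac{|z|}\rho\Big(\frac{\|s\|}{s_0}\Big)^2+\Big(\frac{\|s\|}{s_0}\Big)^3\Big].$$
For $|z|\le3b$, it follows that $\|H_k(z)\|_{r_k}$ and $\|H_{k-1}(z)\|_{r_k}$ are at most $6K^{-6}+2K^{-3}\le1$. By Lemma 6(a), $|Z_k|\le2e$ whenever $|z_k|\le3b$.

*Step 2: one increment.* Let $\mathcal E_k=\{|z_j|\le2b\text{ for }n_0\le j\le k\}$, and let $\mathbb E_{k-1}$ denote expectation given the past. Work on $\mathcal E_{k-1}$, and put
$$y=S_k-S_{k-1},\qquad D(s)=\tfrac12s^\top(\Gamma_{k-1}-\Gamma_k)s.$$
By (5) and (7),
$$s^\top y+H_k(z_k)=X_k(z_{k-1})-g_k(z_{k-1})+H_{k-1}(z_{k-1})+D(s)+\epsilon(s),\tag{9}$$
where $\epsilon$ is determined by the past and $|\epsilon|\le2^{-J}$ on $\|s\|<s_0$. Since $D$ is the quadratic term of $g_k(0)$, we have $\|D\|_{r_k}\le1$.

Take the linear terms in (9). Cauchy's formula and Lemma 1 bound the conditional $L^{4J}$ norm of each coordinate of $y$ by $2/s_0$. Together with $\||\Delta_k|\|_{L^p}\le K^3\alpha_k\sqrt d$ and Markov's inequality, this shows that
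$$\mathcal R=\{\|y\|_\infty\le K^{31},\ |z_k|\le3b\}$$
has conditional probability at least $1-2^{-2J}$.

On $\mathcal R$, identity (9) gives $|X_k|\le6$ for all $\|s\|_1<r_k$, so $|e^{X_k}-e_J(X_k)|\le2^{-J}$. Also $\|e_J(X_k)\|_{L^2}\le2$. By the Cauchy–Schwarz inequality, $\mathbb E_{k-1}[e^{X_k}\mathbf 1_{\mathcal R}]=e^{g_k}+O(2^{-J})$. Exponentiating (9) now gives
$$\big\|\mathbb E_{k-1}[e^{s^\top y+H_k(z_k)}\mathbf 1_{\mathcal R}]-e^{D+H_{k-1}(z_{k-1})}\big\|_{r_k}=O(2^{-J}).$$
Applying parts (b), (a) and (c) of Lemma 6, in this order, we get
$$\mathbb E_{k-1}[Z_k\mathbf 1_{\mathcal R}]=\langle e^{D+H_{k-1}(z_{k-1})},u_k\rangle(S_{k-1})+O(2^{-J})=Z_{k-1}+O(2^{-J}).$$

*Step 3: summation.* Lemma 4 gives $\mathbb P(\mathcal E_n^c)\le2^{-2J}$. Since $|Z_k|\le2e$ on $\mathcal E_k$ and on $\mathcal E_{k-1}\cap\mathcal R$,
$$\mathbb E[Z_n\mathbf 1_{\mathcal E_n}]=\mathbb E[Z_{n_0}\mathbf 1_{\mathcal E_{n_0}}]+O(n2^{-J}).$$

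At time $n$, $H_n=0$, and (5) gives $\|S_n-S\|_\infty\le Kn2^{-J}$ on $\mathcal E_n$. Thus $Z_n=u_n(S)+O(Kn2^{-J})$, while $\mathbb Eu_n(S)=\mathbb P(S+\sqrt\tau\zeta\in B)$.

At time $n_0$, Lemma 1 gives $\|S_{n_0}\|_\infty\le2^{-J}/s_0$ and $\|H_{n_0}(z_{n_0})-\mathcal K_{n_0}\|_{r_{n_0}}\le2^{1-J}$. By Lemma 6,
$$Z_{n_0}=\langle e^{\mathcal K_{n_0}},u_{n_0}\rangle(0)+O(2^{-J}).$$
The errors sum to at most $2^{-J/2}$. ∎

### B.4 Completion of the proof

Write $\mu=\mu_{n_0}\le2K^8/\sqrt n$ and $\eta=\sqrt{\tau/N}$. Lemma 2 gives $\|e^{\mathcal K_{n_0}}-1\|_{K\mu}\lesssim n^{-1/2}$. In the real case, Proposition 1 and Lemma 6(a) yield
$$|\mathbb P(\operatorname{Re}T+\eta\zeta\in B)-\mathbb P(Y+\eta\zeta\in B)|\lesssim n^{-1/2}.$$

It remains to remove the smoothing. Put $\varepsilon=K\eta\lesssim n^{-1/2}$. Since $\mathbb P(\|\eta\zeta\|_\infty>\varepsilon)\le1/n$, every random vector $X$ satisfies
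$$\mathbb P(X+\eta\zeta\in B^{-\varepsilon})-\tfrac1n\le\mathbb P(X\in B)\le\mathbb P(X+\eta\zeta\in B^\varepsilon)+\tfrac1n,\tag{10}$$
with $B^{\pm\varepsilon}$ as in Lemma 7. The same holds with $X$ and $X+\eta\zeta$ interchanged. Apply this to $\operatorname{Re}T$ and to $Y$, and use Lemma 7. ∎

## C Proof of Theorem 3

Let $M=2\ell$. Let $B\subset\mathbb R^q$ be a rectangle, or any Borel set if $q\le\ell$. Define
$$u(a)=\mathbb P(a/\sqrt N+Y+\eta\zeta\in B),\qquad\omega_B=\sum_{j\le J}\mu^{-j}\|\nabla^ju(0)\|_1,$$
$$\delta_B=\mathbb P^{\mathsf b}(\operatorname{Im}T^{\mathsf b}+\eta\zeta\in B)-u(0).$$

For $\mathcal I\subset\{1,\dots,M\}$, apply Proposition 1 to the product set with factor $\sqrt NB$ for $a\in\mathcal I$ and factor $\mathbb R^q$ otherwise. The trajectories are independent given the data, so expanding $\delta_B^M$ gives
$$\big|\mathbb E\delta_B^M-\langle\Psi,u^{\otimes M}\rangle(0)\big|\le2^{M-J/2},\qquad\Psi(s)=\sum_{\mathcal I}(-1)^{M-|\mathcal I|}e^{\mathcal K_{n_0}(s_{\mathcal I})}.$$
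Here $s_{\mathcal I}$ is $s$ with the blocks outside $\mathcal I$ set to zero.

The alternating sum keeps only monomials that involve every block. By Lemma 2, their degree in each block is even. Hence $\Psi_j=0$ for $j<2M$. The quartic bound in Lemma 2 gives $\|\Psi\|_r\le2^Me$ for $r=s_0(2n)^{-1/4}$.

By the multinomial theorem, $\|\nabla^ju^{\otimes M}(0)\|_1\le\omega_B^M(M\mu)^j$ for $j\le J$. Since $eM\mu/r\le K^{39}n^{-1/4}\le1/2$, Lemma 6(a) yields
$$|\langle\Psi,u^{\otimes M}\rangle(0)|\le2^{M+1}e\,\omega_B^M(K^{39}n^{-1/4})^{2M}.$$
As $M$ is even,
$$\|\delta_B\|_{L^M}\le K^{79}\omega_B/\sqrt n+2^{1-\ell^3/4}.\tag{11}$$
By Markov's inequality, a variable exceeds $e^2$ times its $L^M$ norm with probability at most $n^{-4}$.

*Cubes.* Lemma 5 gives $\omega_B\le J+1$. Apply (11) to the $n-1$ centred cubes with $u(0)=j/n$, $1\le j<n$. By a union bound and monotonicity, $|\delta_B|\lesssim n^{-1/2}$ for all centred cubes, with probability at least $1-1/n$. Conclude by (10) and Lemma 7.

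*Convex sets, $q\le\ell$.* Partition $\mathbb R^q$ into at most $n^{2q}$ cubes of side $\varepsilon$ covering $[-n,n]^q$, and one outer cell. Lemma 5 gives $\sum\omega_B\le J+1$, where the sum is over cells. Since $n^{2q}\le e^{2\ell^2}$, summing (11) gives
$$\Big\|\sum|\delta_B|\Big\|_{L^M}\lesssim n^{-1/2}.$$
So, with probability at least $1-1/n$, the two smoothed laws differ by $\lesssim n^{-1/2}$ on every union of cells. The outer cell has Gaussian mass at most $1/n$. Outside it, any convex $B$ lies between two unions of cells whose difference is contained in $B^\varepsilon\setminus B^{-\varepsilon}$. Again (10) and Lemma 7 finish the proof. ∎

## D Proof of Theorem 4

By induction, $\|A_k\|\le K/\alpha_n$. For $k>2n_0$, the matrices $E_k=A_k-G^{-1}/\alpha_k$ satisfy
$$E_{k-1}=(I-\alpha_kG)E_k+(\alpha_k^{-1}-\alpha_{k-1}^{-1})G^{-1}.$$
Therefore
$$K^{-1}\alpha_k\|E_k\|\le\|E_k\|-\|E_{k-1}\|+K(\alpha_k^{-1}-\alpha_{k-1}^{-1}).$$
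Summation gives $\sum_{k>2n_0}\|Q_k-G^{-1}\|\le2K^2/\alpha_n$. Similarly, $\sum_{n_0<k\le2n_0}\|Q_k\|\le K\|A_{2n_0}\|\le K^2/\alpha_n$. Summing the first bound of Lemma 3 and dividing by $N$ proves the covariance estimate.

Now interpolate linearly between the two covariances, both of which are $\succeq K^{-10}I$. The heat equation and Lemma 5 with $j=2$ show that the Gaussian probabilities differ by $\lesssim\varepsilon_n$. Since $\varepsilon_n\ge n^{-1/2}$, Theorem 2 gives the second claim. ∎

## E Proof of Theorem 5

Constants $C$ here depend on $L$ and $\mathsf k$. The condition on $d$ allows us to assume that $n$ is large.

*Moments.* The Paley–Wiener bound $|\mathsf k(z)|\le C(1+|z|)^{-2}e^{|\operatorname{Im}z|}$ gives $|\chi_\lambda(z,y)|\le Ce^{\lambda|\operatorname{Im}z|}$. Put $K=\lambda p$. If $\|\operatorname{Im}\theta\|\le1/K$, the Cauchy–Schwarz inequality and A6 give $\|v^\top F(\theta,\xi)\|_{L^p}\le C\sqrt p\le K$.

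*Smoothing error.* The function $\beta(a)=\mathbf 1_{a>0}-\int_{-\infty}^a\mathsf k_{1/2}$ is integrable, and $\beta'=\delta_0-\mathsf k_{1/2}$. Taking Fourier transforms shows that $(\delta_0-\mathsf k)*\beta'=\delta_0-\mathsf k$. Iterating and rescaling, we get
$$\sup|g-\mathsf k_\lambda*g|\le C(C/\lambda)^j\sup|g^{(j)}|$$
for bounded $g$ with bounded derivatives. Take $j=3\ell$, and let $g$ be $m(\cdot,x)$ or $\partial_am(\cdot,x)$. By A6, the right-hand side is at most $C\ell^L(C/\ell)^{3\ell}\le n^{-2}$.

Thus the gradient and Hessian of the smoothed objective are uniformly within $Cn^{-2}$ of those of $f$. By strong convexity, it has a critical point $\theta_\lambda^\star$ with $\|\theta_\lambda^\star-\theta^\star\|\le Cn^{-2}$, and A1 holds around this point.

*Noise covariance.* Monotonicity of $\chi$ gives
$$\mathbb E[|\chi(a,y)-\chi(a',y)|^2\mid x]\le2L|m(a,x)-m(a',x)|\le C|a-a'|.$$
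By Minkowski's inequality,
$$\mathbb E[|\chi_\lambda(x^\top\theta_\lambda^\star,y)-\chi(x^\top\theta^\star,y)|^2\mid x]\le C\big(\lambda^{-1}+|x^\top(\theta_\lambda^\star-\theta^\star)|\big).$$
The two noise covariances therefore differ by at most $C\lambda^{-1/2}\le C/\ell$ in operator norm.

*Conclusion.* The smoothed problem satisfies A1–A4 with $K=4\ell^{L+9}$. It satisfies A5 when $d\le n/\ell^C$. Replacing $\theta_\lambda^\star$ by $\theta^\star$ shifts $\operatorname{Re}T$ by at most $Cn^{-3/2}$, which Lemma 7 absorbs. The covariance statement follows from Theorem 4 and $\nu\le1+18/\ell$. ∎

## F Lower bounds

*(a)* Write $\theta=(\theta_1,\theta')$, and put
$$g(\theta)=\tfrac12\theta^\top\theta-\theta_1\theta'^\top\theta',\qquad F(\theta,\xi)=\nabla g(\theta)-\xi,\qquad\xi\sim\mathcal N(\nabla g(\theta^\star),I).$$
With $\theta_0=0$, A1–A3 hold whenever $\|\theta^\star\|\le1/100$.

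Let $D=\sqrt{d-1}/(2n)$. Compare $\theta^\star=0$ with the uniform mixture over
$$\theta^\star=\big(D,\sqrt{D/(d-1)}\,\sigma\big),\qquad\sigma\in\{\pm1\}^{d-1}.$$
Under these alternatives, $\nabla g(\theta^\star)=(0,(1-2D)\theta^{\star\prime})$. The two laws of the sample therefore satisfy
$$1+\chi^2\le\cosh\big(nD/(d-1)\big)^{d-1}\le e^{1/8}.$$
Their total variation distance is below $1/5$, and their targets differ by $D$. Under one of them, the error is at least $D/2$ with probability at least $2/5$.

*(b)* Take $F=\theta-\xi$, $\theta_0=0$ and $\xi\sim\mathcal N(0,\sigma^2)$, with $\sigma^2\in\{1,1+n^{-1/2}\}$. Pinsker's inequality bounds the total variation distance between the samples by $8^{-1/2}$. By linearity, the second law of $|\operatorname{Re}T|$ is the first one scaled by $\sigma_1=(1+n^{-1/2})^{1/2}$.

By Theorem 2, the first law gives mass at least $1/4$ to $(\Sigma_n^{1/2},2\Sigma_n^{1/2}]$. This interval is covered by at most $2\sqrt n$ intervals of the form $(x,\sigma_1x]$. The two laws are thus at Kolmogorov distance at least $1/(8\sqrt n)$. Any estimate misses one of them by half this distance with probability at least $(1-8^{-1/2})/2>3/10$. ∎

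## G Results for the last iterate

**Lemma 4.** *With probability at least $1-2^{-3J}$, $\|\theta_k-\theta^\star\|\le2b$ for all $n_0\le k\le n$.*

*Proof.* Put $x_k=\|\theta_k-\theta^\star\|^2$, $D_k=x_k-x_{k-1}$, $a_k=\alpha_k/K$ and $\beta=K/b^2$. Call $\theta_k$ *admissible* if $x_k\le R_0^2$ when $k<n_0$, and if $x_k\le\rho^2$ when $k\ge n_0$.

Given an admissible $\theta_{k-1}$, A1, A2, A4 and (4) imply
$$\mathbb E_{k-1}D_k\le-a_kx_{k-1}+K^4\alpha_k^2d,\qquad\big(\mathbb E_{k-1}|D_k|^{p/2}\big)^{2/p}\le3K^3\alpha_k.$$
By A5, the event $\beta D_k>1$ has conditional probability at most $e^{-p}$. The inequality $e^x\mathbf 1_{x\le1}\le1+x+x^2$ and A5 also give
$$\mathbb E_{k-1}[e^{\beta x_k}\mathbf 1_{\beta D_k\le1}]\le\exp\{(1-a_k)\beta x_{k-1}+a_kK\}.$$

Let $\mathcal G_k$ be the event that $\theta_{j-1}$ is admissible and $\beta D_j\le1$ for all $j\le k$. Put $m_k=\mathbb E[e^{\beta x_k}\mathbf 1_{\mathcal G_k}]$. Jensen's inequality gives $m_k\le m_{k-1}^{1-a_k}e^{a_kK}$. Hence $\log m_k\le K+\beta\pi_kx_0$, where $\pi_k=\prod_{j\le k}(1-a_j)$. By Markov's inequality,
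$$\mathbb P\big(\mathcal G_k\cap\{x_k>2b^2+\pi_kx_0\}\big)\le e^{-K}.$$

For $k\ge n_0$, A5 gives $\pi_kx_0\le b^2$. So, for every $k$, the bound $x_k\le2b^2+\pi_kx_0$ implies admissibility. A union bound over the first failure gives total probability at most $2ne^{-p}\le2^{-3J}$. ∎

## H Technical bounds

The next lemma is a version, with explicit dependence on the order, of an estimate going back to Anderson et al. (1998).

**Lemma 5.** *Let $u_B(a)=\mathbb P(a+\Gamma^{1/2}\zeta\in B)$ on $\mathbb R^m$, where $\Gamma\succeq\sigma^2I$, and let $j\le K$. If $B$ is a rectangle and $m\le n^2$, then*
$$\|\nabla^ju_B(a)\|_1\le(K^3/\sigma)^j.$$
*If $m\le K$, the same bound holds for the sum of $\|\nabla^ju_B(a)\|_1$ over any finite Borel partition.*

*Proof.* By conditioning and scaling, assume $\Gamma=I$ and $\sigma=1$. Each partial derivative of order $j$ is the Gaussian integral over $B-a$ of a Hermite polynomial with $L^2$ norm at most $\sqrt{j!}$. There are $m^j$ such derivatives, which proves the second claim.

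For a rectangle, $u_B(a)=\prod_ip_i(a_i)$. For $k\ge1$, the Hermite polynomial $\mathrm{He}_k$ has mean zero, so $p_i^{(k)}$ can be computed on the complement of the interval. Gaussian hypercontractivity gives $\|\mathrm{He}_k\|_{L^{2\ell}}\le(2\ell)^{k/2}\sqrt{k!}\le K^k$ for $k\le K$. By Hölder's inequality,
$$|p_i^{(k)}|\le K^k(1-p_i)^{1-1/(2\ell)}\le eK^k(1-p_i+n^{-2}).$$
Take $t=1/(4K)$, and note that $e(e^{1/4}-1)<1$. Then
$$\frac{t^j}{j!}\|\nabla^ju_B\|_1\le\prod_i\Big(p_i+\sum_{k=1}^j\frac{t^k}{k!}|p_i^{(k)}|\Big)\le(1+n^{-2})^m\le e.$$
This proves the first claim for $j\ge1$. The case $j=0$ is trivial. ∎

**Lemma 6.** *Let $\Psi$ be holomorphic on $\|s\|_1<r$.*

*(a) For smooth $u$, $|\Psi_j(\nabla)u(a)|\le(e/r)^j\|\Psi\|_r\|\nabla^ju(a)\|_1$.*

*(b) Suppose $\sup_a\|\nabla^ju(a)\|_1\le(r/K)^j$ for $j\le J+2$. For real $y$ with $\|y\|_\infty\le1/r$,*
$$|\langle\Psi,u\rangle(a+y)-\langle e^{s^\top y}\Psi,u\rangle(a)|\le2^{-J}\|\Psi\|_r.$$

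*(c) Let $u^x$ be an indicator smoothed with Gaussian covariance $(1-x)\Gamma+x\Gamma'$. Suppose each $u^x$, $0\le x\le1$, satisfies the derivative bounds in (b). If $D(s)=\frac12s^\top(\Gamma'-\Gamma)s$ satisfies $\|D\|_r\le1$, then*
$$|\langle\Psi,u^1\rangle-\langle e^D\Psi,u^0\rangle|\le2^{-J}\|\Psi\|_r.$$

*Proof.* Cauchy's estimate on a polydisc of radius $r/j$ gives $|\partial_{i_1}\cdots\partial_{i_j}\Psi(0)|\le(j/r)^j\|\Psi\|_r$. Since $j^j/j!\le e^j$, this proves (a).

For (b), expand $x\mapsto\Psi_j(\nabla)u(a+xy)$ at $x=0$ to order $J-j$. The main terms sum to $\langle e^{s^\top y}\Psi,u\rangle(a)$. Each remainder is at most $\sup|P(\nabla)u|$, where $P=(s^\top y)^{J+1-j}\Psi_j$ is homogeneous of degree $J+1$ and $\|P\|_r\le\|\Psi\|_r$. By (a), the remainders sum to at most $(J+1)(e/K)^{J+1}\|\Psi\|_r$.

For (c), use $\partial_xu^x=D(\nabla)u^x$ and expand to order $\lfloor(J-j)/2\rfloor$. The remainders have degree $J+1$ or $J+2$ and are bounded in the same way. ∎

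**Lemma 7.** *Put $B^\varepsilon=B+[-\varepsilon,\varepsilon]^q$ and $B^{-\varepsilon}=\{a:a+[-\varepsilon,\varepsilon]^q\subset B\}$. Let $Y$ be centred Gaussian with covariance $\succeq K^{-10}I$. If $B$ is a rectangle, or if $B$ is convex and $q\le\ell$, then*
$$\mathbb P(Y\in B^\varepsilon\setminus B^{-\varepsilon})\lesssim\varepsilon.$$

*Proof.* Nazarov's inequality (Chernozhukov et al., 2017) states that a centred Gaussian vector $X\in\mathbb R^m$ with variances at least $\sigma^2$ satisfies
$$\mathbb P(X\le a+\varepsilon)-\mathbb P(X\le a)\le\frac\varepsilon\sigma\big(\sqrt{2\log m}+2\big),$$
where the inequalities between vectors are coordinatewise. For rectangles, apply it to $X=(Y,-Y)$.

By Ball (1993), the inner and outer Euclidean $\varepsilon$-shells of a convex set in $\mathbb R^q$ each have standard Gaussian measure at most $4q^{1/4}\varepsilon$. For convex sets, apply this after standardizing $Y$. ∎
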